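# The Number of Convex Rules Needed for a Generalized Atom under the PSP Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Answer Set Programming, rule bodies may contain generalized atoms, that is, arbitrary Boolean conditions on interpretations. The FLP and PSP semantics agree when these conditions are convex. Under the PSP semantics, any rule can moreover be replaced by convex rules without affecting the answer sets of any program that contains it. We ask how many convex rules this takes, placing no limit on the description size of their bodies. For a generalized atom over $n$ propositional atoms, the worst case is $\varphi^{n+o(n)}$, where $\varphi=(1+\sqrt5)/2$ is the golden ratio. The upper bound uses no new atoms. The lower bound is probabilistic, holds already for the negation of a convex atom, and persists if $o(n)$ new atoms are allowed. For sets of rules with a common head, we also show that with $k$ new atoms the worst case is $\varphi^n/2^k$, up to polynomial factors and $O(n+k)$ additional rules.

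## 1 Introduction

Aggregates, abstract constraints and queries to external sources all allow a rule of Answer Set Programming (ASP) to depend on a set of atoms in a way that no conjunction of literals can express. Two established semantics for such generalized atoms are FLP [5] and PSP [9,14]. They differ in general, but Alviano and Faber [1] proved that they agree on atoms that are convex in the sense of Liu and Truszczyński [7]. They also pointed out that, under PSP, non-convex atoms with bounded domains can be rewritten into convex ones. The dependence of such a rewriting on the domain size was not examined.

The known translations remove generalized atoms altogether [8,12]. Essentially, they write one normal rule for each prime implicant, and a condition on $n$ atoms can have $3^{n-o(n)}$ prime implicants [4]. This says little about convex targets, because the standard example with so many prime implicants is itself convex. Other translations produce monotone atoms for particular constructs, with the help of new atoms. This has been done for dl-atoms in [16], and for the common aggregates under FLP in [2], where disjunction is used as well.

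In this paper we ask how many convex rules are needed to replace one arbitrary rule under PSP, in every context. For classical equivalence, $n+1$ rules are enough, one for each cardinality. Answer sets are more demanding: a simple sum aggregate requires $2^{n/2}$ convex rules if no new atoms are used, while $2^n$ rules are easily seen to suffice. We show that the correct base is the golden ratio $\varphi\approx1.618$.

We first prove that $3nF_{n+4}=O(n\varphi^n)$ convex rules always suffice, where $F_n$ is the $n$th Fibonacci number. The construction applies to any set of rules with a common head, and $k$ new atoms divide the bound by roughly $2^k$. A counting argument shows that this trade-off is optimal for sets of rules, up to polynomial factors. In particular, about $0.694n$ new atoms are necessary and sufficient to guarantee polynomially many convex rules.

Our main result concerns a single rule. Here the counting argument is of no use, since one generalized atom is described by only $2^n$ bits. We instead take a random atom and show that a small rewriting would identify, with very little information, large regions on which the atom is never false. It follows that $\varphi^{n-o(n)}$ rules are needed, even with $o(n)$ new atoms. The atom in question is the negation of a convex one, so a single negation already produces the worst possible growth rate.

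## 2 Syntax and Semantics

We adopt the language of [1], and then specify what it means to replace a set of rules by convex ones.

### 2.1 Syntax

An *interpretation* is a set of propositional atoms. A *structure* $S$ assigns a truth value to each interpretation, and this value depends only on the atoms in a finite *domain*. We write $I\models S$, and call $I$ a model of $S$, if the value at $I$ is true. A *rule* $r$ has the form $H(r)\leftarrow B(r)$, where $H(r)$ is an atom and $B(r)$ is a structure. A *program* is a finite set of rules. A *fact* is a rule whose body is always true, and we identify a set of atoms with the corresponding set of facts.

**Definition 1 (Convexity).** A structure $S$ is convex if $I\subseteq J\subseteq M$, $I\models S$ and $M\models S$ imply $J\models S$. A rule or program is convex if its bodies are.

Throughout, $D$ is a set of $n\ge1$ atoms and $h\notin D$ is a further atom. A *definition* over $D$ is a program in which every head is $h$ and every body has its domain inside $D$. A single rule $h\leftarrow S$ is the main case of interest.

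### 2.2 Semantics

An interpretation $N$ is a model of a program $\Pi$ if it contains the head of every rule in the *reduct* $\Pi^N=\{r\in\Pi\mid N\models B(r)\}$.

**Definition 2 (PSP Answer Sets).** We write $(J,N)\models S$ if every $Y$ with $J\subseteq Y\subseteq N$ is a model of $S$. An interpretation $N$ is a PSP answer set of $\Pi$ if it is the least fixpoint of
$$K^\Pi_N(J)=\{H(r)\mid r\in\Pi,\ (J,N)\models B(r)\}.$$

Unless stated otherwise, answer sets are PSP answer sets. Call a subset $J$ of $N$ *closed* under $\Pi$ if $K^\Pi_N(J)\subseteq J$. Since the operator is monotone, the Knaster–Tarski theorem gives the characterization used in all our proofs:

> $N$ is an answer set of $\Pi$ if and only if $N$ is a model of $\Pi$ and no proper subset of $N$ is closed under $\Pi$.

An FLP answer set is an interpretation $N$ that is a minimal model of $\Pi^N$. For convex programs, FLP and PSP answer sets are the same [1, Theorem 1].

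**Definition 3 (Rewritings).** Let $P$ be a definition over $D$, and let $X$ be a set of *new atoms*, disjoint from $D\cup\{h\}$. A rewriting of $P$ is a convex program $R$ over $D\cup\{h\}\cup X$ with the following property. For every program $Q$ in which no atom of $X$ occurs, the answer sets of $P\cup Q$ are exactly the sets $N\setminus X$, where $N$ is an answer set of $R\cup Q$.

Rules of $R$ may have any head, and several answer sets of $R\cup Q$ may have the same projection.

We say that $P$ *fires* on a pair $I\subseteq M$ if $(I,M)\models B(r)$ for some $r\in P$. This depends only on $I\cap D$ and $M\cap D$. Two definitions that fire on the same pairs have the same models and the same closed sets, so they are interchangeable in every program.

*Example 1.* The structure $S=(a\wedge b)\vee(\neg a\wedge c)$ is not convex. The rules $h\leftarrow a,b$ and $h\leftarrow c,\mathit{not}\ a$ are classically equivalent to $h\leftarrow S$, but they do not fire on $(\{b,c\},\{a,b,c\})$. In the context of the facts $b,c$ and the rule $a\leftarrow h$, they lose the answer set $\{a,b,c,h\}$. Adding $h\leftarrow b,c$ gives a rewriting. Two convex rules are also enough, namely $h\leftarrow b\wedge(a\vee c)$ and $h\leftarrow c,\mathit{not}\ a$.

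## 3 Measuring the Distance between Arbitrary and Convex Structures

Section 3.1 constructs rewritings, first without and then with new atoms. Section 3.2 describes how an arbitrary rewriting derives $h$, and deduces a matching lower bound for definitions with many rules. Section 3.3 uses the same description to treat a single rule.

We let $F_1=F_2=1$ and use the standard facts
$$\sum_i\binom{s-i}{i}=F_{s+1},\qquad \sum_{s=0}^{n}F_{s+1}=F_{n+3}-1,\qquad \varphi^{n-1}\le F_{n+1}\le\varphi^n .$$

### 3.1 Harmony: Upper Bounds

For $I\subseteq M\subseteq D$, let $[I,M]$ be the interval of all sets between $I$ and $M$. A union of intervals can fail to be convex because the lower end of one lies below the upper end of another. We avoid this by random isolation, a device familiar from [15].

**Theorem 1.** Every definition $P$ over $n$ atoms fires on the same pairs as some convex definition with at most $3nF_{n+4}$ rules. The latter is a rewriting of $P$ without new atoms.

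*Proof.* Fix $0\le i\le j\le n$ and consider the pairs $I\subseteq M\subseteq D$ with $|I|=i$ and $|M|=j$.

Suppose first that $i+j\le n$. A family $\mathcal A$ of $i$-element sets *isolates* $(I,M)$ if $I$ is the only member of $\mathcal A$ contained in $M$. Let $C_{\mathcal A}$ be the structure with domain $D$ that is true on the union of all intervals $[I,M]$ such that $\mathcal A$ isolates $(I,M)$ and $P$ fires on $(I,M)$.

Let $Y\subseteq Y'$ be models of $C_{\mathcal A}$, lying in such intervals $[I,M]$ and $[I',M']$, respectively. Then $I\subseteq M'$, so $I=I'$, and hence $[Y,Y']\subseteq[I',M']$. This shows that $C_{\mathcal A}$ is convex. It also shows that $h\leftarrow C_{\mathcal A}$ fires only on pairs on which $P$ fires.

It remains to isolate every pair using few families. Put $q=\binom ji$, and include each $i$-element set in $\mathcal A$ independently with probability $1/q$. A given pair is isolated with probability $q^{-1}(1-1/q)^{q-1}\ge1/(eq)$. The probability that none of $3nq$ independent families isolates it is at most $e^{-3n/e}<3^{-n}$. As there are at most $3^n$ pairs, some choice of $3nq$ families isolates all of them.

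If $i+j>n$, we reverse all inclusions and use families of $j$-element sets. The same argument applies with $q=\binom{n-i}{n-j}$.

Group the values of $q$ by $s=i+j$ in the first case and by $s=2n-i-j$ in the second. Their sum is
$$\sum_{s=0}^{n}F_{s+1}+\sum_{s=0}^{n-1}F_{s+1}=F_{n+4}-2 .$$
The rules $h\leftarrow C_{\mathcal A}$ for all chosen families therefore prove the claim. ∎

The proof does not use the assumption $h\notin D$, so it applies to each rule of any program.

**Corollary 1.** For a program with $m$ rules whose domains have at most $n$ atoms, there is a convex program over the same atoms, with $O(mn\varphi^n)$ rules, whose FLP and PSP answer sets are the PSP answer sets of the given program.

New atoms can be used to guess part of the index of the rule that derives $h$.

**Theorem 2.** For every $k\ge0$, every definition $P$ over $n$ atoms has a rewriting with $k$ new atoms and at most
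$$\Big\lceil 3nF_{n+4}\Big/\binom{k}{\lfloor k/2\rfloor}\Big\rceil+k+n+1$$
rules.

*Proof.* Let $|X|=k$ and $c=\lfloor k/2\rfloor$. Arrange the bodies from Theorem 1 as $C_{i,\alpha}$, where $1\le i\le\lceil 3nF_{n+4}/\binom kc\rceil$ and $\alpha$ ranges over the $c$-element subsets of $X$. Fill unused positions with an unsatisfiable structure.

Let $Y\models B_i$ if $|Y\cap X|=c$ and $Y\models C_{i,Y\cap X}$. For $0\le j\le n$, let $Y\models L_j$ if $|Y\cap D|=j$ and $Y$ satisfies a body of $P$. These structures are convex, because comparable sets of equal size coincide. The program $R$ consists of the rules
$$x\leftarrow \mathit{COUNT}(X\setminus\{x\})<c\quad(x\in X),\qquad h\leftarrow B_i,\qquad h\leftarrow L_j .$$

Let $Q$ be a program without atoms of $X$. Every answer set $N$ of $R\cup Q$ contains exactly $c$ new atoms. With fewer, a rule of the first kind is violated, and with more, $N\setminus X$ is closed.

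So let $N=M\cup\alpha$, where $M\cap X=\emptyset$, $\alpha\subseteq X$ and $|\alpha|=c$. Because of the rules $h\leftarrow L_j$, the set $N$ is a model of $R\cup Q$ exactly when $M$ is a model of $P\cup Q$. If $J\subseteq M$ is closed under $P\cup Q$, then $J\cup\alpha\subseteq N$ is closed under $R\cup Q$. Hence $M$ is an answer set whenever $N$ is.

Conversely, let $M$ be an answer set of $P\cup Q$, and let $J_0$ be the least subset of $M$ closed under $Q$. For any choice of $\alpha$, every subset of $N$ closed under $R\cup Q$ has the form $J\cup\alpha$, where $J\subseteq M$ is closed under $Q$ and so contains $J_0$.

If $P$ does not fire on $(J_0,M)$, then $J_0$ is closed under $P\cup Q$. Thus $J_0=M$, and any $\alpha$ yields an answer set. Otherwise, choose $\alpha$ such that $(J_0,M)\models C_{i,\alpha}$ for some $i$. Then every $J$ as above contains $h$. It is therefore closed under $P\cup Q$ and equals $M$, so $N$ is an answer set. ∎

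### 3.2 Ensemble: A Lower Bound for Sets of Rules

Fix a rewriting $R$ of a definition $P$, with $m$ rules and a set $X$ of $k$ new atoms. We separate what $R$ reads from the lower end of a pair from what it reads from the upper end.

A *step* is a pair $(r,\beta)$ with $r\in R$ and $\beta\subseteq X$, so there are $m2^k$ steps. A set $I\subseteq D$ *enables* this step if some subset of $I\cup\beta$ satisfies $B(r)$. Every superset of $I$ then enables it too. A *derivation* is a sequence of steps $(r_1,\beta_1),\dots,(r_t,\beta_t)$ such that

- $\beta_i\subseteq\{H(r_1),\dots,H(r_{i-1})\}$ for all $i$, and
- $H(r_1),\dots,H(r_{t-1})$ are distinct atoms of $X$, and $H(r_t)=h$.

Finally, $\alpha\subseteq X$ is *admissible* for $M\subseteq D$ if $M\cup\{h\}\cup\alpha$ is an answer set of $R$ together with the facts $M\cup\{h\}$.

The contexts in the next proof are of the kind used to characterize strong equivalence [6,7].

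**Lemma 1.** Let $I\subseteq M\subseteq D$. Then $P$ fires on $(I,M)$ if and only if, for some $\alpha$ admissible for $M$, there is a derivation whose steps are enabled by $I$ and whose rules belong to $R^{M\cup\{h\}\cup\alpha}$.

*Proof.* Let $Q$ consist of the facts $I$ and the rules $a\leftarrow h$ for $a\in M$. Then $M\cup\{h\}$ is an answer set of $P\cup Q$ exactly when $P$ fires on $(I,M)$. It therefore suffices to show that $N=M\cup\{h\}\cup\alpha$ is an answer set of $R\cup Q$ if and only if $\alpha$ is admissible and such a derivation exists. We use the following consequence of convexity:

> (∗) If $I$ enables $(r,\beta)$ and $r\in R^N$, then every subset of $N$ that contains $I\cup\beta$ and is closed under $R$ contains $H(r)$.

Suppose that $\alpha$ is admissible and the derivation exists. Then $N$ is a model of $R\cup Q$. Any subset of $N$ closed under $R\cup Q$ contains $I$. By (∗) it contains $h$, and hence $M$. By admissibility it equals $N$.

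Now let $N$ be an answer set of $R\cup Q$. Subsets of $N$ containing $M\cup\{h\}$ are closed under $Q$, so $\alpha$ is admissible. We build the derivation step by step. Let $\beta\subseteq\alpha$ be the set of heads obtained so far. The proper subset $I\cup\beta$ of $N$ is closed under $Q$, so it is not closed under $R$. Hence some $r\in R^N$ satisfies $I\cup\beta\models B(r)$ and $H(r)\in N\setminus(I\cup\beta)$.

Suppose that $H(r)$ is an atom $a\in M\setminus I$. By (∗), every subset of $N$ that contains $I$ and is closed under $R$ contains $\beta$, and then $a$. By admissibility, $N$ is an answer set of $R$ together with the facts $(M\setminus\{a\})\cup\{h\}$. But $M\cup\{h\}$ is not an answer set of $P$ together with these facts, as no rule has head $a$. This contradicts Definition 3.

Thus $H(r)$ is either $h$ or a new atom outside $\beta$. We append $(r,\beta)$ and continue until the head is $h$. ∎

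*Example 2.* Let $n$ be even, and let $S$ be the aggregate $\mathit{SUM}(\{a_i=2^i,\ b_i=-2^i\mid 0\le i<n/2\})\ge0$. For $0\le v<2^{n/2}$, let $I_v$ encode $v$ in binary on the atoms $a_i$. Let $M_v$ contain all $a_i$ and encode $v$ on the atoms $b_i$. Then $(I_v,M_{v'})\models S$ exactly when $v\ge v'$. Without new atoms, a derivation consists of a single rule. By Lemma 1, a rule serving both $(I_v,M_v)$ and $(I_{v'},M_{v'})$ also serves $(I_v,M_{v'})$. Hence $2^{n/2}$ rules are needed.

To reach the golden ratio, we use the two cardinalities for which Theorem 1 is most expensive. From now on let $n\ge3$, let $\ell$ maximize $\binom{n-\ell}{\ell}$, and put
$$\Delta=\binom{n-\ell}{\ell}\ \ge\ \frac{\varphi^{n-1}}{n},\qquad \nu=\binom n\ell\ \ge\ \max(n,\Delta).$$
A *bottom* is an $\ell$-element subset of $D$, and a *top* is an $(n-\ell)$-element subset. There are $\nu$ of each, and every top contains $\Delta$ bottoms. The next result is a counting argument in the manner of Shannon [11].

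**Theorem 3.** For all $n\ge3$ and $k\ge0$, there is a definition over $n$ atoms, with conjunctions of literals as bodies, such that every rewriting with at most $k$ new atoms has at least $\varphi^{n-1}/(n2^{k+2})$ rules.

*Proof.* There are $\nu\Delta$ pairs $I\subseteq M$ of a bottom and a top. For each set $E$ of these pairs, let $P_E$ contain, for each $(I,M)\in E$, the rule whose body requires all atoms of $I$ to be true and all atoms of $D\setminus M$ to be false. Among the $\nu\Delta$ pairs, $P_E$ fires exactly on those in $E$.

Suppose that every $P_E$ has a rewriting with at most $m$ rules and at most $k$ new atoms. Then $m\ge1$. By renaming and padding, we may assume that each rewriting is a list of exactly $m$ rules over the same set $X$ of $k$ new atoms. By Lemma 1, the following data determine $E$:

- the heads of the rules, which take at most $m\log_2(n+k+1)\le m\nu2^k$ bits;
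- the steps enabled by each bottom, which take $m\nu2^k$ bits;
- for each top and each $\alpha\subseteq X$, admissibility and the reduct, which take $(m+1)\nu2^k$ bits.

Hence $\nu\Delta\le4m\nu2^k$. ∎

Combining Theorems 2 and 3 with $\binom{k}{\lfloor k/2\rfloor}\ge2^k/(k+1)$ gives the following threshold.

**Corollary 2.** With $\lceil n\log_2\varphi\rceil$ new atoms, every definition over $n$ atoms has a rewriting with $O(n^2)$ rules. Guaranteeing polynomially many rules for all such definitions requires $n\log_2\varphi-O(\log n)$ new atoms.

### 3.3 Solo: A Lower Bound for a Single Rule

The definitions in Theorem 3 typically have exponentially many rules. We now show that one rule can be almost as hard.

**Theorem 4.** For every sufficiently large $n$, there is a structure $S$ over $n$ atoms, whose negation is convex, such that every rewriting of $h\leftarrow S$ with $m$ rules and $k$ new atoms satisfies
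$$m\,4^k\ \ge\ \varphi^n\,2^{-O(\sqrt n\log^2n)}.$$

The structure will be false only on some randomly placed sets slightly below the tops. From a small rewriting we shall extract a short list of bottoms that identifies, under many tops, a large region where $S$ is true. Taking a union bound over short samples in place of the objects themselves is an idea known from hypergraph containers [3,10] and from cell sampling [13]. No results of those papers are needed.

Throughout this subsection $n$ is sufficiently large. Put
$$g=\lceil\sqrt n\ln n\rceil,\qquad \Lambda=n^{2g},\qquad d=n-2\ell,\qquad w=\binom dg .$$
Thus $\Lambda=2^{O(\sqrt n\log^2n)}$, and $\Lambda$ eventually exceeds every polynomial in $n$. Since $\Delta=\binom{n-\ell}{d}\le n^d$, we have $d=\Omega(n/\log n)$ and so $d>g$.

Call two subsets $Y,Y'$ of $D$ of equal size *distant* if $|Y\setminus Y'|>g$. For a given set, at most $\sum_{i\le g}(n^2/4)^i\le\Lambda$ sets of the same size are not distant from it. By greedy selection, any family of sets of equal size therefore has a pairwise distant subfamily containing at least a $1/\Lambda$ fraction of its members. Fix a family $\mathcal T$ of pairwise distant tops with
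$$\tau:=|\mathcal T|\ge\nu/\Lambda .$$

The *sites* of $M\in\mathcal T$ are the sets obtained by deleting $g$ atoms from $M$. A top has at most $n^g$ sites, and no site of one member of $\mathcal T$ is contained in another member. For a bottom $I\subseteq M$, the *core* of $I$ in $M$ consists of the sites of $M$ that contain $I$. Each core has $w$ members.

Distant bottoms $I,I'\subseteq M$ have almost disjoint cores. Indeed, a random $g$-element subset of $M\setminus I$ misses $I'\setminus I$ with probability at most $(1-g/d)^g\le e^{-g^2/n}$. Hence
$$\text{the cores of } I \text{ and } I' \text{ share at most } w\,n^{-\ln n}\text{ sites.}\tag{1}$$

We next define the short lists and the regions they identify. These notions depend neither on $S$ nor on a rewriting. Fix a set $X_0$ of $n$ new atoms.

**Definition 4 (Sketches and Certificates).** A *bundle* is a nonempty set of bottoms. A *sketch* is a set of bundles whose sizes add up to at most $\tau/n$. A *certificate* over a sketch is a list of triples $(\mathcal U,\beta,x)$, where $\mathcal U$ is a bundle of the sketch, $\beta\subseteq X_0$ and $x\in X_0\cup\{h\}$.

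For a site $Y$, let $\mathrm{cl}(Y)$ be the least model of the definite rules $x\leftarrow\beta$, taken over those triples for which some member of $\mathcal U$ is contained in $Y$. The *region* of the certificate in $M\in\mathcal T$ is the set of sites $Y$ of $M$ with $h\in\mathrm{cl}(Y)$.

Suppose that some sites have been marked as *holes*. A top $M\in\mathcal T$ is *open* if at least $\Delta/4$ of its bottoms have a core without holes. A sketch *exposes* $M$ if, for some $v\ge1$, a certificate of length $v$ over the sketch has a region in $M$ that contains at least $8nwv$ sites and no hole.

**Lemma 2.** The holes can be chosen so that at least $\tau/4$ tops are open and every sketch exposes fewer than $\tau/8$ tops.

*Proof.* Mark each site independently with probability $1/(2w)$. A core contains a hole with probability at most $1/2$. By Markov's inequality, each top is open with probability at least $1/3$. Different tops have disjoint sets of sites, and $\tau\to\infty$. So with probability $1-o(1)$ at least $\tau/4$ tops are open.

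Fix a sketch. It has at most $2^n$ bundles, so there are at most $2^n\cdot2^n(n+1)\le8^n$ possible triples. A fixed set of at least $8nwv$ sites has no hole with probability at most $e^{-4nv}$. A given top is therefore exposed with probability at most
$$\sum_{v\ge1}8^{nv}e^{-4nv}\le2^{-n}.$$
These events are independent for different tops. Hence the sketch exposes $\tau/8$ or more tops with probability at most $2^\tau2^{-n\tau/8}$.

A sketch can be written as a word of length $\lfloor2\tau/n\rfloor$ over an alphabet consisting of the bottoms and a separator, which also serves as padding. This alphabet has at most $2^n$ letters, so there are at most $2^{2\tau}$ sketches. As $2^{3\tau-n\tau/8}=o(1)$, a union bound completes the proof. ∎

To obtain a sketch from a rewriting, we need bundles that are useful to many tops at once. The following sampling procedure does not depend on the top it will serve.

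**Lemma 3.** Consider a rewriting with $s$ steps, and let $u\ge2s\Lambda$. There is a random collection of bundles, called a *batch*, with the following properties.

1. Each bundle is attached to a step that all its members enable.
2. The expected sum of the sizes of the bundles is at most $ns\nu\Lambda^2/u$.
3. Fix at least $u$ bottoms, and assign to each a step that it enables. With probability at least $1-1/(4\Lambda)$, some bundle contains $n^5$ bottoms assigned to the step to which the bundle is attached.

*Proof.* For each step $\sigma$ and each $z\in\{1,2,4,\dots,2^{n-1}\}$, select the pair $(\sigma,z)$ with probability $\min(1,\Lambda z/u)$. If it is selected, form a bundle attached to $\sigma$ by including each bottom that enables $\sigma$ with probability $\min(1,\Lambda/z)$. All choices are independent, and empty sets are discarded. The first two properties are immediate.

For the third, partition the given bottoms into classes according to their assigned steps. Call a class large if it has at least $\Lambda$ members. The other classes contain at most $s\Lambda\le u/2$ bottoms in total. Hence, for some $z$, the large classes with sizes in $[z,2z)$ contain at least $u/(2n)$ bottoms. There are at least $u/(4nz)$ such classes. The probability that $(\sigma,z)$ is selected for none of their steps $\sigma$ is at most $e^{-\Lambda/(4n)}$.

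If one is selected, the number of members of its class that enter the bundle is binomial with mean at least $\Lambda$. By the Chernoff bound, this number is below $\Lambda/2$ with probability at most $e^{-\Lambda/8}$. For large $n$ we have $\Lambda/2\ge n^5$ and $e^{-\Lambda/(4n)}+e^{-\Lambda/8}\le1/(4\Lambda)$. ∎

*Proof of Theorem 4.* Choose holes as in Lemma 2, and let $S$ be the structure with domain $D$ that is false exactly on the holes. All holes have the same size, so the negation of $S$ is convex. For $M\in\mathcal T$ and a bottom $I\subseteq M$, we have $(I,M)\models S$ exactly when the core of $I$ in $M$ has no hole.

We show that every rewriting of $h\leftarrow S$ satisfies $m4^k>\Delta/\Lambda^6$, which implies the theorem. Suppose that $R$ is a rewriting with
$$m4^k\le\Delta/\Lambda^6.\tag{2}$$
Lemma 1 gives $m\ge1$. Hence $k\le n$, and we may assume $X\subseteq X_0$. Put
$$s=m2^k,\qquad u=\frac{\Delta}{2^{k+5}n\Lambda}.$$
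By (2) we have $u\ge2s\Lambda$. Draw $\Lambda$ independent batches as in Lemma 3. The expected total size of their bundles is at most
$$\frac{ns\nu\Lambda^3}{u}=\frac{32n^2\Lambda^4\,m4^k\,\nu}{\Delta}\le\frac{32n^2\nu}{\Lambda^2}\le\frac{\tau}{4n}.$$
So with probability at least $3/4$ these bundles form a sketch.

Fix an open top $M$. We show that, with probability at least $3/4$, the bundles yield a certificate of the kind needed to expose $M$.

(i) *Choosing bottoms and sites.* The rule $h\leftarrow S$ fires on $(I,M)$ for at least $\Delta/4$ bottoms $I$. For each of them, fix an admissible set and a derivation as in Lemma 1. Keep the bottoms whose admissible set is the most frequent one, say $\alpha$, and pass to a pairwise distant subfamily $\mathcal A$. Then $|\mathcal A|\ge\Delta/(2^{k+2}\Lambda)$. All derivations fixed for members of $\mathcal A$ use rules of the same reduct $R^N$, where $N=M\cup\{h\}\cup\alpha$.

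Let the *weight* of a site of $M$ be the number of members of $\mathcal A$ that it contains. The weights add up to $w|\mathcal A|$, and each is less than $2^n$. Grouping the positive weights by powers of two gives a set $Z$ of sites whose weights differ by a factor of at most two and add up to at least $w|\mathcal A|/n$.

Any $Z'\subseteq Z$ with $|Z'|\ge|Z|/2$ then has total weight at least $w|\mathcal A|/(4n)$. Since every core has $w$ sites, for each such $Z'$,
$$\text{at least } \frac{|\mathcal A|}{8n}\ge u \text{ members of }\mathcal A\text{ have at least } \frac{w}{8n}\text{ sites of their core in } Z'.\tag{3}$$

(ii) *Building the certificate.* Start with the empty list and proceed in rounds, using the $i$th batch in round $i$. At the start of a round, let $Z'=\{Y\in Z\mid h\notin\mathrm{cl}(Y)\}$ for the current certificate. Stop if $|Z'|<|Z|/2$.

Otherwise, say that a step $(r,\beta)$ *advances* a site $Y$ if $\beta\subseteq\mathrm{cl}(Y)$ and $H(r)\notin\mathrm{cl}(Y)$. For each $Y\in Z'$, every derivation has a step advancing $Y$, namely the first one whose head is outside $\mathrm{cl}(Y)$. A derivation has at most $k+1\le2n$ steps. So for each bottom $I$ provided by (3), some step of its derivation advances at least $w/(16n^2)$ sites of $Z'$ in the core of $I$. Assign this step to $I$.

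The assignment depends only on earlier batches. By Lemma 3, except with probability at most $1/(4\Lambda)$, the current batch has a bundle $\mathcal U$, attached to a step $(r,\beta)$, that contains $n^5$ bottoms assigned to this step. If there is no such bundle, the construction fails. Otherwise we append $(\mathcal U,\beta,H(r))$ to the certificate. By (1), the number of sites $Y\in Z$ for which $\mathrm{cl}(Y)$ grows is at least
$$n^5\frac{w}{16n^2}-n^{10}\,w\,n^{-\ln n}\ \ge\ \frac{n^3w}{32}.$$

The sum of $|\mathrm{cl}(Y)|$ over $Y\in Z$ never decreases and never exceeds $2n|Z|$. The number $v$ of successful rounds therefore satisfies
$$v\le\frac{64|Z|}{n^2w}\le n^g<\Lambda .$$
Thus we never run out of batches, and the construction fails with probability at most $1/4$. If it succeeds, then $v\ge1$, and the number of sites in the region is at least
$$|Z|/2\ \ge\ n^2wv/128\ \ge\ 8nwv .$$

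(iii) *The region has no hole.* Let $Y$ belong to the region. If a triple applies at $Y$, then $Y$ contains a bottom that enables the step from which the triple was formed, so $Y$ enables this step as well. The rule of this step belongs to $R^N$. Since $h\in\mathrm{cl}(Y)$, some of these steps form a derivation. As $\alpha$ is admissible for $M$, Lemma 1 gives $(Y,M)\models S$. In particular, $Y$ is not a hole.

By Markov's inequality, with probability at least $1/2$ the construction succeeds for at least half of the open tops. With probability at least $3/4$ the bundles form a sketch. Both events therefore occur for some outcome, and the resulting sketch exposes at least $\tau/8$ tops. This contradicts the choice of the holes. ∎

Theorems 1 and 4 together answer the question posed in the introduction.

**Corollary 3.** Let $k=o(n)$. Among all structures $S$ over $n$ atoms, the largest number of convex rules needed to rewrite $h\leftarrow S$ with at most $k$ new atoms is $\varphi^{n+o(n)}$. The same holds if $S$ ranges only over negations of convex structures.

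## 4 Discussion

The table lists the worst-case number of rules needed to replace one rule whose body has a domain of size $n$.

| Target rules | Equivalence | New atoms | Number of rules |
|---|---|---|---|
| convex | classical | none | at most $n+1$ |
| convex | PSP, in every context | none, or $o(n)$ | $\varphi^{n+o(n)}$ |
| normal | PSP, in every context | none | $3^{n-o(n)}$, by counting prime implicants [4] |

The difference between the first two lines is particularly sharp for the structure of Theorem 4. Its models of size below that of the holes form an antimonotone structure, and its other models form a monotone one. Two convex rules thus suffice classically. It was noted in [1] that convex structures are not closed under negation or disjunction. Under PSP, one application of either operation can already have the same exponential cost as an arbitrary structure.

The lower bounds use only contexts made of facts and rules $a\leftarrow h$. The rewritten programs are convex in these contexts, so the bounds also apply when the result is to be evaluated under FLP. They further hold for every subclass of the convex structures as target, however its members are represented. The upper bounds, in contrast, count rules only. The bodies they produce may need exponentially large descriptions, and need not be aggregates of any standard kind.

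Two questions remain open. For a single rule and a linear number $k$ of new atoms, our bounds $\varphi^{n-o(n)}/4^k$ and $\varphi^{n+o(n)}/2^k+O(n+k)$ do not match, so we do not know whether the threshold of Corollary 2 is also the threshold for single rules. Moreover, the structure in Theorem 4 is random. It would be interesting to know whether a structure that can be evaluated in polynomial time, such as a sum aggregate with $\neq$, also attains the golden ratio.
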